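\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Snap}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Kr}{\mathcal{K}_r}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SEL}{\operatorname{SEL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Tr}{\operatorname{tr}}

\title{Optimal Rates for Hierarchical Uniform Approximation of Snapshot Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical approximate proper orthogonal decomposition (HAPOD) compresses snapshots in one sweep over an arbitrary tree of workers and controls their mean approximation error.
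Reduced basis methods ask for more: an error bound for every snapshot, with as few modes as the Kolmogorov widths permit.
This work determines when one sweep can deliver that.
If the widths decay like $N^{-r}$, the number of modes needed for a maximum error $\eps$ on wide trees of depth $L$ is
\[
\eps^{-\frac1r\left(1+\frac1{2r}\right)^{L-1}}
\]
up to logarithmic factors.
A deterministic selection rule attains this number, and the lower bound holds for every algorithm, randomized or not, whose messages are short compared with the width of the tree.
For arbitrary trees, a branching parameter determines the optimal size up to a fixed power.
The loss is caused by the placement of the data: if the snapshots are distributed at random, the rate $\eps^{-1/r}$ is attained up to logarithms on every tree.
\end{abstract}

\section{Introduction}

Projection-based model reduction replaces a large set of solution vectors, the snapshots, by a space of small dimension.
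The quality of this space is measured either in the mean over the snapshots or in the worst case.
The first criterion leads to the proper orthogonal decomposition (POD).
The second defines the Kolmogorov widths, and it is the relevant one when a reduced model has to be accurate for every parameter and every time step.

For the mean error, large and distributed data are well understood.
The HAPOD of Himpe, Leibner and Rave \cite{hapod} reads each snapshot once and passes only a few vectors along each edge of an arbitrary tree.
Its authors bound the number of these vectors by the Kolmogorov widths, independently of how the snapshots are distributed \cite[Section 3.3]{hapod}.
For widths of order $N^{-r}$ and a tree of depth $L$, their bound gives $O((\sqrt L/\eps)^{1/r})$ modes for a root mean square error $\eps$.
Thus the tree affects the constant but not the rate.
Frequent Directions \cite{fd} is a related summary which can be merged along any tree in the sense of \cite{mergeable}.
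For an individual snapshot out of $n$, however, a mean error $\eps$ only implies the bound $\sqrt n\,\eps$.

For the maximum error, the greedy algorithm needs $O(\eps^{-1/r})$ modes \cite{binev,dpw}.
It returns to the whole training set after each enrichment of the basis, or after each batch of enrichments \cite{batch}.
It is natural to ask for both properties at once: \emph{can the rate of the greedy algorithm be obtained in a single sweep over an arbitrary tree?}

The closest results come from streaming geometry.
Woodruff and Yasuda \cite{wy} select points of a stream by their online leverage scores \cite{cmp}.
Esfandiari et al.\ \cite{ekmwz} use a ridge version of this rule to preserve the maximum distance to all $k$-dimensional subspaces up to a factor $\sqrt k$ times logarithms.
Both papers prove lower bounds for summaries that must answer distance queries.
Such bounds do not restrict the dimension of a single good space, and indeed a stream causes no loss of rate in our problem.
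Merging summaries along a tree, at the cost of one factor per level, is used in \cite{cdw}.
For a single round of merging, lower bounds are known for subsets that preserve determinants \cite{imor} and for summaries that recover a leading eigenvector \cite{px}.
We know of no earlier result on the rates attainable on a tree.

The main contribution of this work is to answer the question above, with matching exponents.
For arbitrarily placed data the answer is negative: each additional wide level of the tree multiplies the exponent of $1/\eps$ by exactly $1+\frac1{2r}$ (Theorem~\ref{thm:sharp}).
For randomly placed data the answer is positive on all trees, up to logarithms (Theorem~\ref{thm:random}).

Several ingredients are borrowed.
The local selection rule and its determinant analysis follow \cite{cmp,wy,ekmwz}.
Hiding one vector among many similar ones is the idea behind the one-round bounds of \cite{imor,px}; our construction hides the same vector again on every level while respecting all Kolmogorov widths.
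That random partitions help distributed selection is known from submodular maximization \cite{mz}.
Our algorithm for random data uses the principle that a solution for a sample has few violators \cite{clarkson}, together with the double sampling argument of \cite{hw}.

Section~\ref{sc:cover} collects the facts needed about a single worker.
Section~\ref{sc:main} contains the algorithms, the main theorems and their proofs, and Section~\ref{sc:examples} evaluates the bounds in three examples.

\section{Uniform Approximation}\label{sc:cover}

Throughout, $\Snap$ is a finite multiset in a real Hilbert space $V$, and $P_X$ is the orthogonal projection onto a finite-dimensional subspace $X$.
Equal snapshots are treated as distinct elements of $\Snap$.
We fix a rate $r>0$ and write
\[
q:=1+\frac1{2r}.
\]
Unless stated otherwise, constants depend only on $r$.

\begin{definition}[Kolmogorov widths]
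Let $\dist(\Snap,X):=\max_{s\in\Snap}\|s-P_Xs\|$ and
$d_N(\Snap):=\min_{\dim X\le N}\dist(\Snap,X)$.
We write $\Snap\in\Kr$ if $d_N(\Snap)\le(N+1)^{-r}$ for all $N\ge0$.
\end{definition}

A worker that discards a snapshot must allow for the fact that the snapshots it keeps will themselves be approximated later.
The following notion is stable under such approximations.

\begin{definition}[Covering]
For a finite sequence $C$ of snapshots let $G_C:=\sum_{c\in C}cc^*$, where $cc^*y=\langle c,y\rangle c$.
For $\tau>0$, the sequence $C$ \emph{$\tau$-covers} $s$ if
\begin{equation}\label{eq:cover}
ss^*\preceq G_C+\tau^2I,\qquad\text{equivalently}\qquad
\langle s,(G_C+\tau^2I)^{-1}s\rangle\le1 .
\end{equation}
It is \emph{$\tau$-independent} if no entry is $\tau$-covered by its predecessors.
To \emph{scan} a sequence $C'$ into $C$ with tolerance $\tau$ means to go through $C'$ and append to $C$ each entry that the current $C$ does not $\tau$-cover.
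The result of scanning $C'$ into the empty sequence is denoted by $\SEL(C',\tau)$.
\end{definition}

A sequence covers its own entries, and covering persists when the sequence is extended or $\tau$ is increased.
In particular, after a scan all entries of $C'$ are covered.
Testing \eqref{eq:cover} with the vector $s-P_Xs$ shows that, if $C$ $\tau$-covers $s$, then for every $X$
\begin{equation}\label{eq:transfer}
\dist(s,X)^2\le\tau^2+\sum_{c\in C}\dist(c,X)^2 .
\end{equation}

\begin{lemma}\label{lem:length}
\begin{enumerate}
\item[(a)] Let $G=\sum_{s\in\Snap}a_sss^*$ with $a_s\ge0$ and $\sum a_s\le W$, and let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues, padded with zeros.
Then $\sum_{i>N}\mu_i\le Wd_N(\Snap)^2$.
If $\Snap\in\Kr$, then $\mu_i\le W(2/i)^{2r+1}$.
\item[(b)] If $N\ge1$ and $d_N(\Snap)\le\tau/2$, every $\tau$-independent sequence in $\Snap$ has length at most
$N\bigl(2+6\ln(1+d_0(\Snap)^2/\tau^2)\bigr)$.
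\item[(c)] If $\Snap\in\Kr$ and $\tau\le1$, every $\tau$-independent sequence in $\Snap$ has length at most $A\tau^{-1/r}$, where $A:=22(2r+1)2^{1/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X$ attains $d_N(\Snap)$, the optimality of the POD gives
$\sum_{i>N}\mu_i\le\Tr((I-P_X)G)\le Wd_N(\Snap)^2$.
With $N=\lfloor i/2\rfloor$ we obtain $\frac i2\mu_i\le W(i/2)^{-2r}$.

(b) Let $C$ be $\tau$-independent of length $t=xN$, where we may assume $x\ge1$.
Apply (a) to $G_C$ with $W=t$.
By the matrix determinant lemma, each entry of $C$ at least doubles $\det(I+G_C/\tau^2)$ when it is appended.
Since $\sum_{i>N}\mu_i/\tau^2\le t/4$,
\[
2^t\le e^{t/4}\prod_{i\le N}(1+\mu_i/\tau^2).
\]
Suppose the last product is at most $(xe^a)^N$ for some $a\ge0$.
Then $x\ln2\le x/4+\ln x+a$, and $\ln x\le x/4+2\ln2-1$ yields
\begin{equation}\label{eq:x}
x\le2+\frac a{\ln2-1/2}.
\end{equation}
By the inequality of arithmetic and geometric means we can take $a=\ln(1+d_0(\Snap)^2/\tau^2)$.

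(c) Use the same argument with $N=\lceil(2/\tau)^{1/r}\rceil\le2(2/\tau)^{1/r}$.
For $i\le N$ let $y_i:=x(2N/i)^{2r+1}\ge2$.
Part (a) and $\tau^{-2}\le N^{2r}/4$ give $1+\mu_i/\tau^2\le1+y_i/4\le y_i$.
As $N^N/N!\le e^N$, we can take $a=(2r+1)\ln(2e)$ in \eqref{eq:x}, so that $x\le11(2r+1)$.
\end{proof}

\section{Hierarchical Uniform Approximation}\label{sc:main}

We define two algorithms and the class of their competitors in Section~\ref{sc:def} and look at the standard topologies in Section~\ref{sc:special}.
The main theorems are stated in Section~\ref{sc:theorems}, discussed in Section~\ref{sc:benefits} and proved in Section~\ref{sc:proofs}.
Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[h]\centering
\begin{tabular}{ll@{\qquad}ll}
$\T$ & loaded tree & $\eps$ & target maximum error\\
$L_\T$ & depth of $\T$ & $n$ & number of snapshots\\
$w$ & branching threshold & $m$ & number of final modes\\
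$h_w(\T)$ & branching depth of $\T$ & $B$ & bits per message
\end{tabular}
\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\subsection{Definition of the Algorithms}\label{sc:def}

\begin{definition}[Loaded tree]
A \emph{loaded tree} $\T$ is a finite rooted tree in which each leaf has a positive number of \emph{slots}.
Its depth $L_\T$ is the largest number of nodes on a path from the root to a leaf.
A \emph{vertex} is a node or a slot, and slots are regarded as children of their leaf.
Two vertices are \emph{incomparable} if neither lies in the subtree of the other.
If there are $n=|\Snap|$ slots, a \emph{distribution} of $\Snap$ is a bijection from $\Snap$ to the slots.
\end{definition}

The first algorithm tightens its tolerance whenever selected snapshots are selected from again, as \eqref{eq:transfer} suggests.
To do this as rarely as possible, it extends existing selections and carries up to $w-1$ of them side by side.

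\begin{definition}[Hierarchical selection]\label{def:hsel}
Let $\eps>0$ and let $w\ge2$ be an integer.
A \emph{list} is a sequence $C$ of snapshots with a \emph{rank} in $\mathbb N_0$ and a tolerance $\tau_C\in(0,\infty]$.
It \emph{absorbs} a nonempty list $C'$ by setting
\[
\tau_C:=\min\Bigl\{\tau_C,\ \tau_{C'}\big/\sqrt{2|C'|}\Bigr\}
\]
and then scanning $C'$ into $C$ with tolerance $\tau_C$.
Absorbing an empty list changes nothing.

Each slot opens a list of rank $0$ and tolerance $\eps$ which contains its snapshot.
Each node receives the lists of its children.
Let $j$ be the largest rank among them.
\begin{enumerate}
\item If at least $w$ lists have rank $j$, the node opens an empty list of rank $j+1$ and tolerance $\infty$, lets it absorb all received lists, and passes it on.
\item Otherwise the first list of rank $j$ absorbs all lists of lower rank, and the node passes on the lists of rank $j$.
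\end{enumerate}
The result is the span $X$ of the lists passed on by the root.
The \emph{rank of a vertex} is the rank of the lists it passes on.
It does not depend on the snapshots or on $\eps$.
The rank of the root is the \emph{branching depth} $h_w(\T)$.
\end{definition}

The second algorithm is meant for random distributions and never tightens its tolerance.
It discards a snapshot once many selections made from different parts of the data cover it.
Selections made elsewhere in the tree will then cover it too.

\begin{definition}[Panel selection]\label{def:panel}
For $\eps>0$, $0<\delta\le\frac12$ and $n\ge4$ put
\[
\tau:=\frac\eps{\sqrt2},\quad J:=\lceil\log_2n\rceil,\quad
R:=\Bigl\lceil32J^2\ln\frac{4n^2}\delta\Bigr\rceil,\quad t_j:=\frac12-\frac j{4J}.
\]
A \emph{panel} is an $R$-tuple of $\tau$-independent sequences.
Its \emph{vote} for $s$ is the fraction of these that $\tau$-cover $s$.
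A \emph{packet} of level $j$ consists of panels $\Pi_0,\dots,\Pi_{j-1}$ and a sequence $P$ of \emph{pending} snapshots.
Its \emph{digest} is $\SEL(P,\tau)$.
Its \emph{filter} is the set of all $s\in\Snap$ whose votes in $\Pi_0,\dots,\Pi_{j-1}$ are all below $t_j$.

Each slot forms a packet of level $0$, with its snapshot pending.
Any $R$ packets of level $j$ can be \emph{combined} into one of level $j+1$.
The panels $\Pi_0,\dots,\Pi_{j-1}$ are taken from the first packet, and $\Pi_j$ consists of the $R$ digests.
The pending sequences are concatenated, and entries outside the new filter are deleted.
Each node combines packets, in an order fixed in advance, until fewer than $R$ of each level remain, and passes these on.

The root applies $\SEL(\cdot,\tau)$ to all snapshots still pending, which gives a sequence $C_0$.
With the panels $\Pi_l$ of one packet of highest level it forms
\begin{equation}\label{eq:G}
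G:=G_{C_0}+\frac8R\sum_l\sum_{C\in\Pi_l}G_C .
\end{equation}
The result is the span $X$ of the eigenvectors of $G$ with eigenvalue above $\tau^2$.
\end{definition}

A lower bound needs some limit on the content of a message, since one real number can encode a whole data set.
We count bits and impose no other restriction.

\begin{definition}[Scheme]\label{def:scheme}
Let $\mathbb F_{d,b}$ be the set of vectors in the unit ball of $\R^d$ whose entries are multiples of $2^{-b}$.
In an \emph{$(m,B)$-scheme} on $\T$ for $\mathbb F_{d,b}$, each node other than the root sends one of at most $2^B$ messages to its parent, and the root returns a subspace $X\subseteq\R^d$ with $\dim X\le m$.
What a node produces is an arbitrary function of a shared random seed and of its input, that is, of its snapshots or of the messages of its children.

The \emph{optimal size} $m^*(\T,\eps)$ is the least integer $m\ge1$ with the following property.
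For all $d,b\ge1$ there is an $(m,mdb)$-scheme that achieves $\dist(\Snap,X)\le\eps$ with probability at least $2/3$ for every $\Snap\in\Kr$ in $\mathbb F_{d,b}$ and every distribution of $\Snap$.
\end{definition}

Thus a scheme of size $m$ returns $m$ modes, and each of its messages takes about as much space as $m$ snapshots.

\subsection{Special Cases: Incremental and Distributed Selection}\label{sc:special}

The rank grows by at most one per node, so $h_w(\T)\le L_\T$.
For $w=2$ the branching depth is the Horton--Strahler number of the tree with its slots, counted from zero.

In the \emph{incremental} case, $\T$ is a totally unbalanced binary tree with one slot per leaf.
Then $h_2(\T)\le1$ however large the depth is, and hierarchical selection is a single scan of the data.

In the \emph{distributed} case, all leaves are children of the root, and each has many slots.
Then $h_2(\T)=2$.
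Each leaf scans its snapshots, and the root scans the selected ones with a smaller tolerance.

More generally, let $\T_{w,L}$ be the complete $w$-ary tree of depth $L$ with $w$ slots per leaf.
Then $h_{w'}(\T_{w,L})=L$ for all $2\le w'\le w$.

\subsection{Main Theorems}\label{sc:theorems}

We first bound the error and the number of modes of hierarchical selection.

\begin{theorem}\label{thm:upper}
For every loaded tree, every $\Snap$ and every distribution, hierarchical selection achieves $\dist(\Snap,X)\le\eps$.
If $\Snap\in\Kr$, $\eps\le1$ and $h:=h_w(\T)\ge1$, then each node, including the root, passes on at most
\begin{equation}\label{eq:upper}
(w-1)\bigl(c_1\eps^{-1/r}\bigr)^{q^{h-1}}
\end{equation}
snapshots, where $c_1:=2^{q}A$.
If $h=0$, each node passes on at most $w-1$ snapshots.
\end{theorem}

The growth of the exponent in \eqref{eq:upper} cannot be avoided by any algorithm, even one whose messages are much longer than its final basis.

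\begin{theorem}\label{thm:lower}
Let $w\ge2$, $1\le h\le h_w(\T)$ and $0<\eps<1$.
Let $m,B$ be positive integers with
\begin{equation}\label{eq:lower}
m\le\Bigl(\frac{c_2\,\eps^{-1/r}}{h\ln w}\Bigr)^{q^{h-1}},\qquad 100\max\{m,h^2B\}\le w,
\end{equation}
where $c_2:=(1600\cdot4^r\cdot16^{1/r})^{-1}$.
Put $d:=400m$ and $b:=\lceil(r+\frac12)\log_2d\rceil+4$.
Then for every $(m,B)$-scheme on $\T$ for $\mathbb F_{d,b}$ there are an $\Snap\in\Kr$ in $\mathbb F_{d,b}$ and a distribution for which $\dist(\Snap,X)>\eps$ with probability greater than $1/2$.
\end{theorem}

Together the two bounds give the exact exponent for each depth, and they classify all trees up to a fixed power.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Fix $L\ge1$. There are $c,c'>0$, depending only on $r$ and $L$, such that for all sufficiently small $\eps$
\begin{align*}
m^*(\T,\eps)&\le c'\,\eps^{-q^{L-1}/r}&&\text{for every $\T$ of depth $L$},\\
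m^*(\T_{w,L},\eps)&\ge c\,\eps^{-q^{L-1}/r}\,(\ln\tfrac1\eps)^{-q^{L-1}}&&\text{for every $w\ge\eps^{-3q^{L-1}/r}$}.
\end{align*}
\item[(b)] Let $M(0):=1$ and $M(h):=\eps^{-q^{h-1}/r}$ for $h\ge1$, and let
\[
\Phi:=\min_{w\ge2}\max\{w,M(h_w(\T))\}.
\]
There are $c,c'>0$, depending only on $r$, such that every loaded tree with $n$ slots satisfies
\[
c\,\Phi^{1/3}\le m^*(\T,\eps)\le3\Phi^3\qquad\text{whenever }\eps^{-1/r}\ge c'\ln^2(2n).
\]
\end{enumerate}
\end{theorem}

In the hard instances, each subtree sees an unrepresentative part of the data.
A random distribution removes the dependence on the tree.
No statistical assumption on the snapshots themselves is needed.

\begin{theorem}\label{thm:random}
Let $\T$ be any loaded tree, and let $\Snap$ be any multiset of $n\ge4$ snapshots, distributed uniformly at random.
Let the integer $K\ge1$ bound the length of all $(\eps/\sqrt2)$-independent sequences in $\Snap$.
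With probability at least $1-\delta$, panel selection achieves $\dist(\Snap,X)\le\eps$, and both $\dim X$ and the number of snapshots in each message are $O(K\ln^{12}(n/\delta))$.
If $\Snap\in\Kr$ and $\eps\le1$, one can take $K=O(\eps^{-1/r})$, and
\[
\dim X=O\bigl(\eps^{-1/r}(\ln n)^{1/(2r+1)}\bigr).
\]
\end{theorem}

\begin{remark}
The logarithmic gap in Theorem~\ref{thm:sharp}(a) remains open.
The power $12$ in Theorem~\ref{thm:random} has not been optimized; that theorem is a statement about rates and makes no claim of practical efficiency.
\end{remark}

\begin{remark}
It matters that individual snapshots are shuffled.
On $\T_{w,2}$ a scheme can simulate a random permutation of the leaves with its seed.
The lower bound for $L=2$ therefore persists if each worker receives one whole trajectory and only the trajectories are assigned at random.
\end{remark}

\subsection{Algorithmic Benefits}\label{sc:benefits}

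\paragraph{No prior information}
The error bound of Theorem~\ref{thm:upper} is unconditional.
Hierarchical selection uses neither the decay of the widths, nor the number of snapshots, nor the depth of the tree.
Panel selection uses the number of snapshots, but not the widths.

\paragraph{Inner products suffice}
Let $\Gamma$ be the Gramian of $C$ and $g:=(\langle c,s\rangle)_{c\in C}$.
By the Woodbury identity, \eqref{eq:cover} is equivalent to
$\|s\|^2-g^\top(\Gamma+\tau^2I)^{-1}g\le\tau^2$.
Given a Cholesky factor of $\Gamma+\tau^2I$, one test costs $|C|+1$ inner products and a triangular solve.

\paragraph{Independence of the data size}
For fixed branching depth, \eqref{eq:upper} depends neither on $n$ nor on $\dim V$.
The returned space is spanned by snapshots, as it is for the greedy algorithm.

\subsection{Proofs of Main Theorems}\label{sc:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
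We show by downward induction on the rank that every list $C'$, in its final state, satisfies
\begin{equation}\label{eq:invariant}
\sum_{s\in C'}\dist(s,X)^2\le\tau_{C'}^2 .
\end{equation}
The left-hand side vanishes if $C'$ is empty or is passed on by the root.
Otherwise $C'$ is absorbed by a list $C$ of higher rank.
Put $\tau:=\tau_{C'}/\sqrt{2|C'|}$.
In its final state, $C$ has tolerance $\tau_C\le\tau$ and $\tau$-covers each $s\in C'$.
By \eqref{eq:transfer} and the induction hypothesis,
\[
\dist(s,X)^2\le\tau^2+\tau_C^2\le\tau_{C'}^2/|C'|.
\]
This proves \eqref{eq:invariant}, which for the lists of rank $0$ is the error bound.

Now let $\Snap\in\Kr$.
Define $\eps_0:=\eps$, $K_0:=1$ and
\begin{equation}\label{eq:recursion}
\eps_{j+1}:=\eps_j/\sqrt{2K_j},\qquad K_{j+1}:=A\eps_{j+1}^{-1/r}.
\end{equation}
The $\eps_j$ decrease and the $K_j$ increase.
We claim that lists of rank $j$ have tolerance at least $\eps_j$ and length at most $K_j$.
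This holds for $j=0$.
A list of rank $j\ge1$ absorbs only lists of ranks $i<j$, so by induction its tolerance never falls below $\min_{i<j}\eps_{i+1}=\eps_j$.
Hence it is $\eps_j$-independent, and Lemma~\ref{lem:length}(c) bounds its length by $K_j$.
Finally, $2K_1=c_1\eps^{-1/r}$ and $2K_{j+1}=(2K_j)^q$ for $j\ge1$, and a node passes on at most $w-1$ lists.
\end{proof}

The lower bound requires some preparation.
We first find a complete tree inside $\T$.

\begin{lemma}\label{lem:embed}
A vertex of rank at least $j\ge1$ has $w$ pairwise incomparable proper descendants of rank at least $j-1$.
In particular, $w^{h_w(\T)}\le n$.
\end{lemma}

\begin{proof}
A vertex that opens a list passes on nothing else.
Hence the lists received by any node were opened at pairwise incomparable vertices below it.
The subtree of a vertex of rank $j'\ge j$ contains a node that opens a list of rank $j'$, and this node receives at least $w$ lists of rank $j'-1$.
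Take the vertices that opened them.
\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:lower}.
Put
\begin{gather*}
\Lambda:=200h\ln w,\qquad \zeta:=2\cdot4^r\,m^{1/q^{h-1}},\\
\kappa_j:=\min\{\Lambda\zeta^{q^{j-1}},100m\},\qquad k_j:=\lceil\kappa_j\rceil,\qquad \sigma_j:=\tfrac14(4\kappa_j)^{-r}.
\end{gather*}
All $\kappa_j$ are at least $100$, and $\kappa_h=100m$.
Let $g\le h$ be the first index with $\kappa_g=100m$.
For $j<g$ we have $\kappa_j\le\kappa_{j+1}\le\kappa_j(\kappa_j/\Lambda)^{1/(2r)}$.
If $j+1<g$, the second inequality is an equality, so $\kappa_{j+1}\ge2\kappa_j$ and $\sigma_{j+1}^2\le\sigma_j^2/2$.
It follows that
\begin{gather}
\sigma_{j+1}\ge\sigma_j\sqrt{\Lambda/k_j}\qquad(j<g),\label{eq:p1}\\
\sum_{l=j}^g\sigma_l^2\le4\sigma_j^2,\qquad k_1+\dots+k_j+2\le4\kappa_j\le d\qquad(j\le g).\label{eq:p2}
\end{gather}
The first condition in \eqref{eq:lower} says that $4\Lambda\zeta\le(16\eps)^{-1/r}$.
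Hence
\begin{equation}\label{eq:p3}
\sigma_1\ge\max\{4\eps,\ d^{-r}/4\}.
\end{equation}

Mark the root and give it \emph{height} $g$.
Below each marked node of height $j\ge2$, mark $w$ pairwise incomparable nodes of rank at least $j-1$ and give them height $j-1$.
Below each marked node of height $1$, mark $w$ slots.
Lemma~\ref{lem:embed} makes this possible.
We call the $w$ vertices chosen for a marked node its \emph{successors}.
All unmarked slots receive the zero vector.

\begin{definition}[Random inputs]
A \emph{$j$-frame} is a tuple $F=(U_1,\dots,U_j)$ of mutually orthogonal subspaces of $\R^d$ with $\dim U_l=k_l$.
A \emph{pointed $j$-frame} is a pair $(F,x)$ with a unit vector $x\in U_j$.

The \emph{plain process} with frame $F$ fills the marked slots below a marked node of height $j$ as follows.
Draw independent uniform unit vectors $v_1,\dots,v_w\in U_j$.
If $j=1$, successor $i$ receives the snapshot $\sigma_1v_i$.
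If $j\ge2$, also draw independent uniform unit vectors $u_1,\dots,u_w\in U_{j-1}$, and run the plain process independently at each successor $i$ with the frame
\[
F_i:=\bigl(U_1,\dots,U_{j-2},\ (U_{j-1}\cap u_i^\perp)\oplus\R v_i\bigr).
\]

The \emph{planted process} for $(F,x)$ differs in two ways.
For a uniform index $I\in\{1,\dots,w\}$ it sets $v_I:=x$.
If $j\ge2$, it runs the planted process for $(F_I,x)$ at successor $I$.
The \emph{hybrid process} makes only the first of these two changes.
\end{definition}

The orthogonal group acts transitively on pointed $j$-frames, so they carry a unique invariant probability law, which we call uniform.
All three processes commute with orthogonal maps.
Every marked snapshot has norm $\sigma_1$, and the planted process always produces the snapshot $\sigma_1x$.
The next lemma shows that the data nevertheless have small widths.

\begin{lemma}\label{lem:widths}
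For every pointed $g$-frame, the planted process at the root yields, with probability at least $0.9$, a multiset $\Snap$ with
$d_N(\Snap)\le\frac12(N+1)^{-r}$ for all $N\ge0$.
\end{lemma}

\begin{proof}
Fix a marked slot below a marked node of height $j$, and let $s$ be its snapshot.
We claim that, except with probability $2(j-1)e^{-\Lambda/2}$,
\begin{equation}\label{eq:shape}
s=\beta x+z_1+\dots+z_j,\qquad z_l\in U_l,\quad\|z_l\|\le\sigma_l,
\end{equation}
with some $\beta\in\R$ in the planted process, and without the term $\beta x$ in the plain process.
For $j=1$ this is clear.

Let $j\ge2$, let the slot lie below successor $i$, and consider the plain process.
The reflection that exchanges $u_i$ and $v_i$ maps $(U_1,\dots,U_{j-1})$ to $F_i$.
Therefore $s$ has the law of
\[
s'+\langle u_i,s'\rangle(v_i-u_i),
\]
where $s'$ comes from the plain process for $(U_1,\dots,U_{j-1})$ and is independent of $u_i,v_i$.
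Suppose that $s'=z'_1+\dots+z'_{j-1}$ as in \eqref{eq:shape}.
The reflection leaves $z'_1,\dots,z'_{j-2}$ unchanged, replaces $z'_{j-1}$ by its projection onto $u_i^\perp$, and adds $z_j=\langle u_i,z'_{j-1}\rangle v_i$.
A uniform unit vector $u\in\R^k$ and a fixed unit vector $e$ satisfy
$\Pr(|\langle u,e\rangle|>t)\le2e^{-kt^2/2}$ \cite[Lemma 2.2]{ball}.
By \eqref{eq:p1}, we thus have $\|z_j\|\le\sigma_{j-1}\sqrt{\Lambda/k_{j-1}}\le\sigma_j$ except with probability $2e^{-\Lambda/2}$.

In the planted process, conditioned on $I\ne i$, the snapshot has the same law as in the plain process.
If $I=i$, induction gives \eqref{eq:shape} for $(F_i,x)$.
Its last term lies in the orthogonal sum $(U_{j-1}\cap u_i^\perp)\oplus\R x$.
We move its component along $x$ into $\beta x$ and take $z_j=0$.
The claim follows.

Since $2gw^ge^{-\Lambda/2}\le0.1$, with probability at least $0.9$ all snapshots satisfy \eqref{eq:shape} for the frame of the root.
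Assume this.
For $N\ge d$ the width is zero.
For $N<d$ let $j$ be minimal with $N+1\le4\kappa_j$.
If $j=1$, then $d_N(\Snap)\le\sigma_1$.
If $j>1$, then by \eqref{eq:p2} the space $\R x+U_1+\dots+U_{j-1}$ has dimension at most $N$ and approximates all snapshots within $2\sigma_j$.
In both cases $d_N(\Snap)\le2\sigma_j\le\frac12(N+1)^{-r}$.
\end{proof}

The input of the scheme is obtained by rounding all entries towards zero to multiples of $2^{-b}$.
Fix the seed.
Since unmarked slots hold constants, what a marked node produces is a function of the messages, or snapshots, of its successors.
We show that a short message can hardly reveal whether anything has been planted.
Here $\TV$ denotes total variation distance.

\begin{lemma}\label{lem:hide}
Consider a marked node of height $j$, let $(F,x)$ be a uniform pointed $j$-frame, and put $\eta:=\sqrt{B/w}$.
Let $\pi_F$, $\pi_{F,x}$ and $\nu_{F,x}$ be the laws of what the node produces under the plain, planted and hybrid process, respectively.
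Then
\begin{align}
\E\,\TV(\pi_{F,x},\nu_{F,x})&\le(j-1)\eta,\label{eq:h1}\\
\E\,\TV(\pi_{F,x},\pi_F)&\le j\eta\qquad\text{if }j<g.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $j$.
For $j=1$ the planted and hybrid processes coincide, so \eqref{eq:h1} holds.
For $j\ge2$, condition on $F$, $x$, $I$ and all $u_i,v_i$.
The messages of the successors are then independent.
Only the message of successor $I$ has different laws in the two processes, namely its planted law for $(F_I,x)$ and its plain law for $F_I$.
For each value of $I$, the pointed frame $(F_I,x)$ has an orthogonally invariant law and is therefore uniform.
Total variation is convex and does not increase under maps.
Hence \eqref{eq:h2} for height $j-1$ implies \eqref{eq:h1}.

Now let $j<g$, so that the node sends a message $Z$ with at most $2^B$ values.
Fix $F$ and consider the plain process.
We use two standard facts \cite{ct}.
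First, since $v_1,\dots,v_w$ are independent, their mutual informations with $Z$ satisfy
\[
\sum_{i=1}^w\mathcal I(Z;v_i)\le\mathcal I(Z;v_1,\dots,v_w)\le B\ln2 .
\]
Second, if $\pi_F^{i,x}$ is the law of $Z$ given $v_i=x$, then Pinsker's and Jensen's inequalities give
$\E_x\TV(\pi_F^{i,x},\pi_F)\le\sqrt{\mathcal I(Z;v_i)/2}$.
As $\nu_{F,x}=\frac1w\sum_i\pi_F^{i,x}$, we obtain
\[
\E_x\TV(\nu_{F,x},\pi_F)\le\sqrt{\frac{B\ln2}{2w}}\le\eta .
\]
Together with \eqref{eq:h1}, this proves \eqref{eq:h2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the seed and draw a uniform pointed $g$-frame $(F,x)$.
Under the hybrid process at the root, $(x,X)$ has the same law as $(v_I,X)$ under the plain process, where $I$ is an independent uniform index.
Let $H:=\frac1w\sum_iv_iv_i^*$.
Then $\E\Tr(H^2)\le1/w+1/k_g$, and the Cauchy--Schwarz inequality gives
\[
\E\|P_Xv_I\|^2=\E\Tr(P_XH)\le\sqrt{m(1/w+1/k_g)}\le\sqrt{0.02}.
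\]
By Markov's inequality, $\|P_Xx\|^2\ge3/4$ has probability at most $0.2$ under the hybrid process.
By \eqref{eq:h1} and $h\eta\le0.1$, it has probability at most $0.3$ under the planted process.
So with probability at least $0.6$, the planted process satisfies both the conclusion of Lemma~\ref{lem:widths} and $\dist(\sigma_1x,X)>\sigma_1/2$.

Rounding moves each snapshot by at most $\sqrt d\,2^{-b}\le d^{-r}/16$.
On the event just described, the rounded multiset therefore belongs to $\Kr$, since its widths vanish for $N\ge d$.
By \eqref{eq:p3}, the rounded version of the snapshot $\sigma_1x$ has distance greater than $\sigma_1/4\ge\eps$ from $X$.
The probability bound holds for every seed.
Averaging over the seed shows that some input in $\Kr$ makes the scheme fail with probability at least $0.6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A vector in $\mathbb F_{d,b}$ can be stored in $3db$ bits.
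Replace the adaptive tolerances in Definition~\ref{def:hsel} by the fixed values $\eps_j$ from \eqref{eq:recursion}.
For $\Snap\in\Kr$, a list $C'$ of rank $i<j$ still satisfies $\eps_j\le\eps_i/\sqrt{2|C'|}$, so the proof of Theorem~\ref{thm:upper} applies unchanged.
No tolerances have to be sent now, and lists can be padded with zero vectors.
Thus $m^*(\T,\eps)$ is at most three times the bound of Theorem~\ref{thm:upper}.

(a) The upper bound follows with $w=2$ and $h_2(\T)\le L$.
For the lower bound, apply Theorem~\ref{thm:lower} with $h=L$ and the threshold $w':=\lceil\eps^{-3q^{L-1}/r}\rceil\le w$.
Take the largest $m$ allowed by the first condition in \eqref{eq:lower}, and $B=mdb=O(m^2\ln(2m))$.
Since $m^3\le w'$, the second condition holds for small $\eps$.
Hence $m^*(\T_{w,L},\eps)>m$.

(b) We choose $c'$ so large that $\eps^{-1/r}\ge c_1$ and $c_2\eps^{-1/r}/\ln(2n)\ge\eps^{-1/(2r)}$.
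The first inequality gives $m^*\le3wM(h_w(\T))^2$ for every $w$, and so $m^*\le3\Phi^3$.

For the lower bound we may assume that $\Phi$ is large, because $m^*\ge1$.
Let $w:=\lceil\Phi\rceil-1$.
Since $w<\Phi$, we have $M(h_w(\T))\ge\Phi$.
Let $h$ be minimal with $M(h)\ge\Phi$.
Then $1\le h\le h_w(\T)$ and $h=O(\ln\Phi)$.
Lemma~\ref{lem:embed} gives $h\ln w\le\ln n$, so the first condition in \eqref{eq:lower} holds for all $m\le\Phi^{1/2}$.
For $m=\lfloor\Phi^{1/3}\rfloor$ and $B=mdb$ we have $h^2B=O(\Phi^{2/3}\ln^3\Phi)$, so the second condition holds as well.
Hence $m^*>m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
A packet of level $j$ stems from an ordered \emph{block} of $R^j$ slots.
In particular $j\le J$ and $\frac14\le t_j\le\frac12$.
The blocks are fixed in advance, and blocks of equal level are disjoint.
Every packet of level $j$ is the same function of the ordered contents of its block.
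There are at most $n$ combinations and at most $2n$ packets.
We identify a block with its contents.

\emph{Step 1: panels agree.}
Fix a snapshot $s$ and a level $l$, and condition on the unordered collection of the contents of all blocks of level $l$.
These contents are then assigned to the blocks by a uniform permutation.
So the $R$ digests that form a given panel $\Pi_l$ are a sample without replacement from all digests of level $l$.
Hoeffding's inequality for such samples \cite[Section 6]{hoeffding} says that the vote for $s$ differs by more than $\gamma$ from the corresponding fraction among all these digests with probability at most $2e^{-2R\gamma^2}$.
For $\gamma=1/(8J)$ this is at most $\delta/(2n^2)$.
Hence the following holds with probability at least $1-\delta/2$:
\begin{equation}\label{eq:agree}
\parbox{0.8\textwidth}{For every $l$ and every $s\in\Snap$, the votes of any two panels $\Pi_l$ for $s$ differ by at most $1/(4J)$.}
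\end{equation}

Assume \eqref{eq:agree}.
Let packets of level $j$ with filters $Y_1,\dots,Y_R$ be combined into one with filter $Y$.
Since $t_j=t_{j+1}+1/(4J)$, we have $Y\subseteq Y_i$ for all $i$.
By induction on the level, the pending snapshots of a packet with block $Q$ and filter $Y$ are therefore exactly those in $Q\cap Y$.

\emph{Step 2: error and final dimension.}
A snapshot $s$ that is pending at the root is $\tau$-covered by $C_0$.
Any other snapshot was deleted because some panel $\Pi_l$ gave it a vote of at least $1/4$.
The packet used in \eqref{eq:G} has the highest level, so it contains a panel with the same index.
By \eqref{eq:agree} and $J\ge2$, at least $R/8$ sequences of that panel $\tau$-cover $s$, and we can average \eqref{eq:cover} over them.
In both cases $ss^*\preceq G+\tau^2I$.
Testing with $s-P_Xs$ gives $\dist(s,X)^2\le2\tau^2=\eps^2$.

We always have $\dim X\le(JR+1)K$.
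The weights in \eqref{eq:G} sum to at most $W:=(8J+1)K$.
If $\Snap\in\Kr$, Lemma~\ref{lem:length}(a) gives $\dim X\le2(W/\tau^2)^{1/(2r+1)}$.
With $K\le A\tau^{-1/r}$ from Lemma~\ref{lem:length}(c), this is $O(\eps^{-1/r}J^{1/(2r+1)})$.

\emph{Step 3: message length.}
The \emph{exceptional set} of a packet consists of those snapshots in its filter that its digest does not $\tau$-cover.
Under \eqref{eq:agree} it is disjoint from the block of the packet, by Step 1.
It is determined by the level and by at most $JR+1$ sequences of at most $K$ snapshots each.
So it belongs to a family $\mathcal Z$ of subsets of $\Snap$ which does not depend on the distribution and satisfies
\[
|\mathcal Z|\le(J+1)(n+1)^{(JR+1)K}.
\]
Put $D:=\log_2(8n^2|\mathcal Z|/\delta)$.
Fix $Z\in\mathcal Z$ and two distinct blocks $Q,Q'$ of equal level.
Given that $Q\cup Q'$ contains exactly $z$ elements of $Z$, all of them lie in $Q'$ with probability at most $2^{-z}$.
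There are at most $4n^2$ pairs of blocks.
Hence, with probability at least $1-\delta/2$, all such $Z,Q,Q'$ satisfy
\begin{equation}\label{eq:double}
Z\cap Q=\emptyset\quad\Longrightarrow\quad|Z\cap Q'|\le D .
\end{equation}

Assume \eqref{eq:agree} and \eqref{eq:double}.
Let packets with blocks $Q_i$ and exceptional sets $Z_i$ be combined, and let $P$ be the new pending sequence.
Each $s\in P$ lies in all the old filters and is covered by fewer than half of the $R$ digests.
So it lies in at least $R/2$ of the sets $Z_i$, and
\[
\frac R2|P|\le\sum_{i\ne i'}|Z_i\cap Q_{i'}|\le R^2D .
\]
A message consists of fewer than $(J+1)R$ packets, each with at most $JRK+2RD$ snapshots.
With $\ell:=\ln(n/\delta)$ we have $J=O(\ell)$, $R=O(\ell^3)$ and $D=O(K\ell^5)$.
The total is $O(K\ell^{12})$.
\end{proof}

\section{Examples}\label{sc:examples}

The following three examples are evaluations of the theorems; no numerical experiments are reported.

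\subsection{Wide Trees of Small Depth}

Table~\ref{tab:exp} lists the exponent $a$ for which $\eps^{-a}$ modes suffice, ignoring logarithms.
For $r=1/2$, a distributed computation already squares the number of modes that an incremental one needs.
A third level, as in a hierarchy of cores, compute nodes and a cluster, squares it again.
By Theorem~\ref{thm:sharp}(a), the last three columns are optimal once the tree is wide enough.

\begin{table}[h]\centering
\begin{tabular}{c|c|ccccc}
 & mean error & \multicolumn{5}{c}{maximum error}\\
$r$ & HAPOD & incremental & shuffled & $L=2$ & $L=3$ & $L=4$\\\hline
$1/2$ & $2$ & $2$ & $2$ & $4$ & $8$ & $16$\\
$1$ & $1$ & $1$ & $1$ & $3/2$ & $9/4$ & $27/8$\\
$2$ & $1/2$ & $1/2$ & $1/2$ & $5/8$ & $25/32$ & $125/128$
\end{tabular}
\caption{Exponent of $1/\eps$ in the number of modes.}\label{tab:exp}
\end{table}

\subsection{Balanced Binary Trees}

Let $\T$ be the complete binary tree with $n$ leaves and one slot per leaf, and let $\eps=(\ln n)^{-3r}$.
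Then
\[
h_w(\T)=\bigl\lfloor\log_2n/\lceil\log_2w\rceil\bigr\rfloor,\qquad \ln M(h)=3q^{h-1}\ln\ln n\quad(h\ge1).
\]
A threshold with $\ln w=O(\ln n/\ln\ln n)$ makes $h_w(\T)\le\frac12\log_q\ln n$, and then $\ln M(h_w(\T))\le3\sqrt{\ln n}\,\ln\ln n$.
Conversely, $M(h_w(\T))\le n$ forces $h_w(\T)=O(\ln\ln n)$, and thus $\ln w=\Omega(\ln n/\ln\ln n)$.
Theorem~\ref{thm:sharp}(b) gives
\[
m^*(\T,\eps)=n^{\Theta(1/\ln\ln n)} .
\]
For the same class of data, the incremental tree needs only $O(\ln^3n)$ vectors.
After a random shuffle, messages of $O(\ln^{15}n)$ vectors suffice on the binary tree itself.

\subsection{Rapidly Decaying Widths}

Suppose that $d_N(\Snap)\le\exp(-N^\beta)$ for some $\beta>0$ and that $\eps\le1/2$.
Here constants depend on $\beta$.
Use Lemma~\ref{lem:length}(b) in place of (c) to define $K_j$ in \eqref{eq:recursion}, and put $\lambda_j:=\ln(1/\eps_j)$.
Then $K_j=O(\lambda_j^{1+1/\beta})$ and $\lambda_{j+1}\le\lambda_j+O(\ln(2+\lambda_j))$.
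Hierarchical selection with $w=2$ therefore passes on
\[
O\Bigl(\bigl(\ln\tfrac1\eps+h\ln(h+1)\bigr)^{1+1/\beta}\Bigr)
\]
snapshots per node, where $h=h_2(\T)\le\log_2n$.
For such data a worst-case bound costs only polylogarithmically many vectors, on every tree and for every distribution.

\section{Conclusion}

For the mean error, the tree of workers can be chosen without affecting the rate of approximation.
For the maximum error and algebraically decaying widths, each additional wide level multiplies the exponent of the required dimension by $1+\frac1{2r}$.
Hierarchical selection attains this exponent, and no one-sweep scheme with short messages improves on it.
The rate of the greedy algorithm is recovered by an incremental computation, and up to logarithms on every tree by distributing the snapshots at random.

\end{document}
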